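# CONDITIONS FOR A PRODUCT OF POSITIVE DEFINITE QUADRATIC FORMS TO BE A SUM OF EVEN POWERS OF LINEAR FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Sinnamon [SIAM J. Matrix Anal. Appl., 32 (2011), pp. 457–462] proved that a product of $m$ positive definite quadratic forms in $n$ variables is convex when the relative condition numbers of the factors are small. We determine when convexity can be strengthened to the property of being a sum of $2m$-th powers of real linear forms. For all $m,n\ge2$, the best bound on the condition numbers that guarantees this property has logarithm of order $\min\{1,\sqrt{m/n}\}$, with absolute constants. Consequently, the hypothesis of Lin and Sinnamon gives the stronger conclusion when $m$ exceeds a large constant multiple of $\sqrt n$, while explicit examples show that it does not when $n\ge(2m-1)^2$. For two factors the answer is exact: if $A$ and $B$ are positive definite, then $(x^TAx)(x^TBx)$ is a sum of fourth powers if and only if $\operatorname{tr}(A^{-1}B)\operatorname{tr}(B^{-1}A)\le(n+4)^2$.

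**Key words.** quadratic form, condition number, sum of even powers, Hilbert's identity, completely positive matrix, isometric embedding.

**AMS subject classifications.** 11E76, 15A63, 15B48, 46B04, 90C25

## 1. Introduction

Let $Q_{n,2m}$ denote the cone of forms on $\mathbf R^n$ that can be written as a finite sum

$$f(x)=\sum_k(a_k^Tx)^{2m},\qquad a_k\in\mathbf R^n.$$

Such a representation makes the convexity of $f$ evident. When $f$ is positive definite, it also embeds the norm $f^{1/2m}$ isometrically in $\ell_{2m}$. The cone occurs in Waring's problem, in cubature and in the moment problem, and a classical identity of Hilbert says that it contains $(x^Tx)^m$; see [9]. It is the smallest closed convex cone of forms of degree $2m$ that contains $(x^Tx)^m$ and is preserved by linear substitutions [11, Proposition 2.5]. The convex forms make up another such cone. Membership in $Q_{n,2m}$ is therefore the strongest conclusion of this kind that could replace convexity in a theorem.

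We study this replacement for products of quadratic forms. For a real symmetric matrix $A$, put $q_A(x)=\frac12x^TAx$. We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $|x|$ for the Euclidean norm, and $A\succ0$ when $A$ is positive definite. In that case $\kappa(A)=\|A\|\|A^{-1}\|$. Throughout, $m,n\ge2$. Given $n\times n$ matrices $A_1,\dots,A_m\succ0$, let

$$f=q_{A_1}\cdots q_{A_m},\qquad \kappa_{i,j}=\kappa(A_i^{-1/2}A_jA_i^{-1/2}).$$

Zhao [12] showed that $f$ is convex if the $\kappa_{i,j}$ are close enough to $1$. Lin and Sinnamon sharpened his bound as follows.

**Proposition 1.1.** [6] *The product $f$ is convex if*

$$\kappa_{i,j}\le L_m:=\left(\frac{\sqrt{2m-2}+1}{\sqrt{2m-2}-1}\right)^2\quad\text{for all } i,j.\tag{1.1}$$

*For $m=2$, where $L_2=17+12\sqrt2$, the converse holds as well.*

Let $K(n,m)$ be the supremum of those $K\ge1$ for which the inequalities $\kappa_{i,j}\le K$ force $f\in Q_{n,2m}$. Hilbert's identity says that $K=1$ has this property. Our first result finds the order of $\log K(n,m)$ in both parameters at once. It will be deduced from a dimension-free sufficient condition, Theorem 2.4, and a matching family of examples.

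**Theorem 1.2.** *For all $m,n\ge2$,*

$$\frac1{1000}\min\left\{1,\sqrt{\frac mn}\right\}\le\log K(n,m)\le13\min\left\{1,\sqrt{\frac mn}\right\}.$$

*Remark.* The order of $\log L_m$ is $m^{-1/2}$, which decreases with $m$, whereas the order of $\log K(n,m)$ increases until $m$ reaches $n$. In particular, there is an absolute constant $C$ such that $K(n,m)>L_m$ whenever $m\ge C\sqrt n$. In that range Theorem 1.2 has both a weaker hypothesis and a stronger conclusion than Proposition 1.1. The example at the end of the paper shows that (1.1) does not imply $f\in Q_{n,2m}$ when $n\ge(2m-1)^2$.

The constants in Theorem 1.2 have not been optimized, and we do not determine $K(n,m)$ exactly for $m\ge3$. For $m=2$ we can decide every individual product.

**Theorem 1.3.** *Let $A,B\succ0$ be $n\times n$ matrices. Then $q_Aq_B\in Q_{n,4}$ if and only if*

$$\operatorname{tr}(A^{-1}B)\operatorname{tr}(B^{-1}A)\le(n+4)^2.\tag{1.2}$$

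**Corollary 1.4.** *For an $n\times n$ matrix $A\succ0$, the Kantorovich function $(x^TAx)(x^TA^{-1}x)$ belongs to $Q_{n,4}$ if and only if $\|A\|_F\|A^{-1}\|_F\le n+4$. Moreover, $K(n,2)$ is the solution $K>1$ of*

$$K+\frac1K=2+\frac{8(n+2)}{\lfloor n^2/4\rfloor}.$$

*Proof.* For the first statement take $B=A^{-1}$. For the second, the left side of (1.2) is $(\sum\lambda_i)(\sum\lambda_i^{-1})$, where the $\lambda_i$ are the eigenvalues of $A^{-1}B$. This expression is invariant under scaling and convex in each $\lambda_i$ separately, so its maximum on $[1,K]^n$ occurs at a vertex. If $j$ coordinates of the vertex equal $K$, the value is $n^2+j(n-j)(K+K^{-1}-2)$. Maximize over $j$ and compare with $(n+4)^2$. ∎

Thus $K(2,2)=17+12\sqrt2$, $K(3,2)=11+2\sqrt{30}$ and $K(4,2)=7+4\sqrt3$. The first of these is the constant of Lin and Sinnamon. This is to be expected, since Dmitriev and Reznick showed that every convex binary quartic is a sum of fourth powers; see [8, 11]. The case $n=2$ of Theorem 1.3 follows from that fact and Proposition 1.1. It is also shown in [8] that convex forms need not be sums of powers in higher dimensions or degrees.

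The closest earlier sufficient condition that we know is due to Reznick [10, Theorem 3.12]. If $p$ is a positive definite form of degree $d$, and $\epsilon(p)$ is the ratio of its minimum to its maximum on the unit sphere, then

$$(x^Tx)^Np\in Q_{n,2N+d}\quad\text{for}\quad N\ge\frac{nd(d-1)}{(4\log2)\,\epsilon(p)}-\frac{n+d}2.$$

Applied to $f$, this requires all but $O(\sqrt{m/n})$ of the factors to be proportional. In Theorem 1.2 they may all be different. Ellipsoids that approximate a base of $Q_{n,2m}$ were studied by Blekherman [2].

Our proofs rest on a standard duality. Write $f(\partial)$ for the differential operator obtained by substituting $\partial/\partial x_i$ for $x_i$. A form $f$ of degree $2m$ lies in $Q_{n,2m}$ if and only if

$$f(\partial)P\ge0\quad\text{for every nonnegative form } P \text{ of degree } 2m;\tag{1.3}$$

see [9] or [11, Propositions 2.9 and 3.8]. To verify (1.3) we express $f(\partial)P$ as a Gaussian integral of $P$ against a signed density, and show that the negative part of the density is too small to matter. The density is estimated by the method of polymer expansions, which goes back to Gruber and Kunz [3]. Barvinok [1] applied that method to a related problem, the nonvanishing of Gaussian integrals of products $\prod_i(1+q_i)$ with quadratic $q_i$.

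## 2. Main Results

Let $g$ be a standard Gaussian vector in $\mathbf R^n$. For $A\succ0$ and a form $P$ of degree $2m$,

$$q_A^m(\partial)P=m!\,\mathbf E\,P(A^{1/2}g).\tag{2.1}$$

Indeed, both sides equal $(2m)!\,q_A(a)^m$ when $P=(a^Tx)^{2m}$, and these powers span the forms of degree $2m$. Taking $m=2$ and $P=q_C^2$, and polarizing in $A$, we obtain

$$2\,(q_Aq_B)(\partial)\,q_C^2=\operatorname{tr}(AC)\operatorname{tr}(BC)+2\operatorname{tr}(ACBC)\tag{2.2}$$

for all real symmetric $A,B,C$.

We treat two factors first. A matrix is *completely positive* if it is a finite sum of matrices $yy^T$ in which $y$ has nonnegative entries.

**Lemma 2.1.** *Suppose $a,u\in\mathbf R^n$, $|u|\le1$, and $a_i\ge|u_i|$ for all $i$. Then $aa^T+I-uu^T$ is completely positive.*

*Proof.* This is clear if $u=0$. Otherwise put $\hat a=a/|u|$ and $\hat u=u/|u|$. The identity

$$aa^T+I-uu^T=|u|^2(\hat a\hat a^T+I-\hat u\hat u^T)+(1-|u|^2)I$$

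allows us to assume $|u|=1$. Let $J_+$, $J_-$ and $J_0$ be the sets of indices at which $u$ is positive, negative and zero, and let $\theta=\sum_{i\in J_+}u_i^2$. Replacing $u$ by $-u$ if necessary, assume $\theta\ge1/2$.

With $e_1,\dots,e_n$ the standard basis, define a random vector with nonnegative entries by

$$v=\begin{cases}\dfrac{2\theta}{u_i}e_i+\dfrac1{|u_j|}e_j&\text{with probability } u_i^2u_j^2/\theta,\quad i\in J_+,\ j\in J_-,\\[2ex] \dfrac{2\theta-1}{u_i}e_i&\text{with probability } u_i^2,\quad i\in J_+.\end{cases}$$

The probabilities add up to $(1-\theta)+\theta=1$. For $i\in J_+$ and $j\in J_-$,

$$\mathbf Ev_i=\big(2(1-\theta)+2\theta-1\big)u_i=u_i,\qquad \mathbf Ev_i^2=4\theta(1-\theta)+(2\theta-1)^2=1,$$

$$\mathbf Ev_j=|u_j|,\qquad \mathbf Ev_j^2=1,\qquad \mathbf Ev_iv_j=2u_i|u_j|.$$

Two distinct coordinates that both lie in $J_+$, or both in $J_-$, are never nonzero together. Hence $v$ has mean $\bar u=(|u_1|,\dots,|u_n|)^T$ and covariance matrix $I-uu^T-\sum_{i\in J_0}e_ie_i^T$. The vector $y=v+a-\bar u$ has nonnegative entries and takes finitely many values, and

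$$aa^T+I-uu^T=\mathbf E\,yy^T+\sum_{i\in J_0}e_ie_i^T.\qquad∎$$

*Proof of Theorem 1.3.* Both conditions in the theorem are unaffected by an invertible change of variable and by positive scaling of $B$. Scale $B$ so that $\operatorname{tr}(A^{-1}B)=\operatorname{tr}(B^{-1}A)$, and write the eigenvalues of $A^{-1}B$ as $e^{2t_i}$. After a change of variable,

$$A=\operatorname{diag}(c_i-s_i),\qquad B=\operatorname{diag}(c_i+s_i),\qquad c_i=\cosh t_i,\quad s_i=\sinh t_i.$$

The equality of the traces says that $c^Ts=\frac12\sum\sinh2t_i=0$. Their common value is $\sum\cosh2t_i=n+2|s|^2$. So (1.2) is equivalent to $|s|^2\le2$.

Suppose $q_Aq_B\in Q_{n,4}$. With $C=\operatorname{diag}(s_i)$, the right side of (2.2) is $-|s|^4+2|s|^2$. It is nonnegative by (1.3), so $|s|^2\le2$.

Conversely, suppose $|s|^2\le2$. Lemma 2.1, with $a=c/\sqrt2$ and $u=s/\sqrt2$, provides vectors $y_k$ with nonnegative entries $y_{ki}$ such that

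$$M:=cc^T-ss^T+2I=\sum_ky_ky_k^T.$$

Note that $M_{ii}=3=3(c_i^2-s_i^2)$. Averaging over all choices of signs gives

$$\begin{aligned}2^{-n}\sum_k\sum_{\omega\in\{\pm1\}^n}\Big(\sum_i\omega_i\sqrt{y_{ki}}\,x_i\Big)^4&=\sum_iM_{ii}x_i^4+3\sum_{i\ne j}M_{ij}x_i^2x_j^2\\&=3\sum_{i,j}(c_ic_j-s_is_j)x_i^2x_j^2\\&=12\,q_A(x)q_B(x).\qquad∎\end{aligned}$$

For an arbitrary number of factors we need two classical results.

*The Grace–Walsh–Szegő theorem* [7, Chapter 3]. Let $\Phi$ be a symmetric polynomial in $m$ complex variables, of degree at most one in each. If $\alpha_1,\dots,\alpha_m$ lie in a closed disc, then $\Phi(\alpha_1,\dots,\alpha_m)=\Phi(\alpha,\dots,\alpha)$ for some $\alpha$ in that disc.

*Gaussian hypercontractivity* [4, Chapter 5]. A real polynomial $P$ of degree at most $d$ satisfies $\mathbf EP(g)^4\le9^d(\mathbf EP(g)^2)^2$.

Hölder's inequality gives $(\mathbf EP^2)^3\le(\mathbf E|P|)^2\,\mathbf EP^4$. Combining it with hypercontractivity, we see that every nonnegative form $P$ of degree $2m$ satisfies

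$$\big(\mathbf EP(g)^2\big)^{1/2}\le9^m\,\mathbf EP(g).\tag{2.3}$$

The next lemma is the central estimate. We write $[m]=\{1,\dots,m\}$.

**Lemma 2.2.** *Let $\delta>0$. For each nonempty $V\subseteq[m]$ let $w_V$ be a real number with $|w_V|\le m\,|V|!\,\delta^{|V|}$. Define*

$$W_S=\sum_\pi\prod_{V\in\pi}w_V,\qquad \rho=\sum_{S\subseteq[m]}\frac{(m-|S|)!}{m!}\,W_S,\tag{2.4}$$

*where $\pi$ runs over the partitions of $S$ into nonempty blocks and $W_\emptyset=1$. Then*

$$\rho\ge2^{-m}-(30\delta)^m.$$

*Proof.* First suppose $\delta\le1/24$. For $T\subseteq[m]$ and complex $t$ with $|t|\le4$, put

$$Z_T=Z_T(t)=\sum_{S\subseteq T}(t/m)^{|S|}W_S.$$

We have $Z_\emptyset=1$, and we show by induction on $|T|$ that $|Z_T|\ge\frac12|Z_{T\setminus\{i\}}|>0$ for every $i\in T$. Separating the block that contains $i$ gives

$$Z_T=Z_{T\setminus\{i\}}+\sum_{i\in V\subseteq T}(t/m)^{|V|}w_V\,Z_{T\setminus V}.$$

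By the induction hypothesis, $Z_{T\setminus\{i\}}\ne0$ and $|Z_{T\setminus V}|\le2^{|V|-1}|Z_{T\setminus\{i\}}|$. At most $m^{k-1}/(k-1)!$ sets $V$ of size $k$ contain $i$. Therefore

$$\left|\frac{Z_T}{Z_{T\setminus\{i\}}}-1\right|\le\sum_{k\ge1}\frac{m^{k-1}}{(k-1)!}\Big(\frac4m\Big)^k\frac{m\,k!}{24^k}\,2^{k-1}=\frac12\sum_{k\ge1}\frac k{3^k}=\frac38,$$

which completes the induction.

The polynomial $Z_{[m]}$ thus has no zero in $|t|\le4$. Its degree is at most $m$ and its constant term is $1$, so $Z_{[m]}(t)=\prod_{j=1}^m(1+\alpha_jt)$ with all $|\alpha_j|\le1/4$. If $\sigma_k$ denotes the $k$-th elementary symmetric polynomial, then

$$\rho=\sum_{k=0}^m\frac{m^k(m-k)!}{m!}\,\sigma_k(\alpha_1,\dots,\alpha_m).$$

By the Grace–Walsh–Szegő theorem, $\rho=\sum_{k=0}^m(m\alpha)^k/k!$ for some $\alpha$ with $|\alpha|\le1/4$. Since $e/4<e^{-1/4}$,

$$|\rho|\ge|e^{m\alpha}|-\sum_{k>m}\frac{(m/4)^k}{k!}\ge e^{-m/4}-\frac14\Big(\frac e4\Big)^m\ge\frac34e^{-m/4}\ge2^{-m}.$$

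The same bound holds if every $w_V$ is multiplied by a number $\tau\in[0,1]$. The resulting $\rho$ is real, depends continuously on $\tau$, and equals $1$ at $\tau=0$. Hence $\rho\ge2^{-m}$.

Now suppose $\delta>1/24$. Define $b_k\ge0$ by $\sum_kb_kt^k=\exp(mt/(1-t))$. The exponential formula for set partitions gives $|W_S|\le k!\,b_k\delta^k$ when $|S|=k$. Thus

$$|\rho|\le\sum_{k=0}^mb_k\delta^k\le(24\delta)^m\sum_{k\ge0}b_k24^{-k}=(24e^{1/23}\delta)^m\le(26\delta)^m.$$

Also $2^{-m}\le(12\delta)^m$, and $26^m+12^m\le30^m$ for $m\ge2$. The inequality follows in this case too. ∎

In our application $\delta$ will be random, and the following lemma controls its size.

**Lemma 2.3.** *Let $\varepsilon>0$, and let $H_1,\dots,H_m$ be real symmetric $n\times n$ matrices with $\|H_i\|\le\varepsilon$ and $\|H_i\|_F\le\varepsilon\sqrt m$. Put*

$$X=\max_{1\le i\le m}\ \max\left\{1,\ \frac{|g^TH_ig-\operatorname{tr}H_i|}{2\varepsilon m},\ \frac{|H_ig|}{\varepsilon\sqrt m}\right\}.$$

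*Then $\mathbf EX^{2m}\le12^m$.*

*Proof.* For $|t|\le1/4$ we have $e^{-t}(1-2t)^{-1/2}\le e^{2t^2}$. Diagonalizing a real symmetric matrix $C$ with $\|C\|\le1/4$ therefore gives the familiar bound

$$\mathbf E\exp(g^TCg-\operatorname{tr}C)\le\exp(2\|C\|_F^2).$$

Apply it to $C=\pm H_i/(4\varepsilon)$ and to $C=H_i^2/(4\varepsilon^2)$. In each case $\|C\|_F^2\le m/16$, and in the last case $\operatorname{tr}C\le m/4$. We get

$$\mathbf E\cosh\frac{g^TH_ig-\operatorname{tr}H_i}{4\varepsilon}\le e^{m/8},\qquad \mathbf E\exp\frac{|H_ig|^2}{4\varepsilon^2}\le e^{3m/8}.$$

Keep one term of each Taylor series and use $k!\le2(k/2)^k$, which follows from the arithmetic-geometric mean inequality. This yields

$$\mathbf E\left(\frac{g^TH_ig-\operatorname{tr}H_i}{2\varepsilon m}\right)^{2m}\le\Big(\frac2m\Big)^{2m}(2m)!\,e^{m/8}\le2\cdot5^m,$$

$$\mathbf E\left(\frac{|H_ig|}{\varepsilon\sqrt m}\right)^{2m}\le\Big(\frac4m\Big)^mm!\,e^{3m/8}\le2\cdot3^m.$$

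Hence $\mathbf EX^{2m}\le1+2m(5^m+3^m)\le1+10^m+6^m\le12^m$, because $m\ge2$. ∎

We can now prove the general sufficient condition. It does not involve the dimension, the matrices need not commute, and the restriction on each factor becomes weaker as factors are added.

**Theorem 2.4.** *Let $H_1,\dots,H_m$ be real symmetric $n\times n$ matrices such that*

$$\|H_i\|\le\frac1{2000}\quad\text{and}\quad\|H_i\|_F\le\frac{\sqrt m}{2000},\qquad i=1,\dots,m.\tag{2.5}$$

*Then $f=\prod_{i=1}^mq_{I+H_i}$ belongs to $Q_{n,2m}$.*

*Proof.* Put $\varepsilon=1/2000$ and let $P$ be a nonnegative form of degree $2m$. For small $z\in\mathbf R^m$, let $H(z)=\sum_iz_iH_i$. The centered Gaussian measure with covariance $I+H(z)$ has density $e^{\psi(z,\xi)}$ with respect to the standard one, where

$$\begin{aligned}\psi(z,\xi)&=\tfrac12\xi^T\big(I-(I+H(z))^{-1}\big)\xi-\tfrac12\log\det(I+H(z))\\&=\frac12\sum_{k\ge1}(-1)^{k-1}\Big(\xi^TH(z)^k\xi-\frac1k\operatorname{tr}H(z)^k\Big).\end{aligned}$$

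So (2.1) reads

$$\Big(q_I+\sum_iz_iq_{H_i}\Big)^m(\partial)P=m!\,\mathbf E\big[e^{\psi(z,g)}P(g)\big].\tag{2.6}$$

For $V\subseteq[m]$ of size $k\ge1$, the coefficient of $\prod_{i\in V}z_i$ in $\psi(z,g)$ is

$$w_V=\frac{(-1)^{k-1}}2\sum_{(i_1,\dots,i_k)}\Big(g^TH_{i_1}\cdots H_{i_k}g-\frac1k\operatorname{tr}(H_{i_1}\cdots H_{i_k})\Big),$$

where the sum runs over the $k!$ orderings of $V$. Define $W_S$ and $\rho$ from these random weights by (2.4). Then $W_S$ is the coefficient of $\prod_{i\in S}z_i$ in $e^{\psi(z,g)}$.

We may differentiate (2.6) under the expectation, since for small $z$ each $z$-derivative of the Lebesgue density of our Gaussian measure is dominated by a polynomial times $e^{-|\xi|^2/4}$. Comparing coefficients gives

$$\Big(q_I^{m-|S|}\prod_{i\in S}q_{H_i}\Big)(\partial)P=(m-|S|)!\,\mathbf E[W_SP(g)].$$

Summing over $S\subseteq[m]$, we arrive at

$$f(\partial)P=m!\,\mathbf E[\rho\,P(g)].\tag{2.7}$$

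Let $X$ be as in Lemma 2.3. By its definition, $|w_{\{i\}}|\le m\varepsilon X$. For $k\ge2$,

$$|g^TH_{i_1}\cdots H_{i_k}g|\le\varepsilon^{k-2}|H_{i_1}g|\,|H_{i_k}g|\le m\varepsilon^kX^2,$$

$$|\operatorname{tr}(H_{i_1}\cdots H_{i_k})|\le\varepsilon^{k-2}\|H_{i_1}\|_F\|H_{i_k}\|_F\le m\varepsilon^k.$$

As $X\ge1$, it follows that $|w_V|\le m\,|V|!\,(\varepsilon X)^{|V|}$ for every nonempty $V$. Lemma 2.2 now shows that $\rho\ge2^{-m}-(30\varepsilon X)^m$ for every value of $g$. By the Cauchy–Schwarz inequality, Lemma 2.3 and (2.3),

$$\begin{aligned}\mathbf E[\rho\,P(g)]&\ge2^{-m}\,\mathbf EP(g)-(30\varepsilon)^m\big(\mathbf EX^{2m}\big)^{1/2}\big(\mathbf EP(g)^2\big)^{1/2}\\&\ge\Big(2^{-m}-\big(270\sqrt{12}\,\varepsilon\big)^m\Big)\mathbf EP(g).\end{aligned}$$

This is nonnegative because $270\sqrt{12}<1000$. By (2.7) and (1.3), $f\in Q_{n,2m}$. ∎

We turn to the examples. For a real symmetric matrix $H$ with $\|H\|<1$, consider the product of $m$ positive definite quadratic forms

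$$f_H=(q_{I+H}\,q_{I-H})^k\,q_I^{\,m-2k},\qquad k=\lfloor m/2\rfloor.$$

The next lemma shows that the order $\sqrt m$ in (2.5) cannot be increased, however small the bound on the spectral norms is made.

**Lemma 2.5.** *If $H$ is singular, $\operatorname{tr}H=0$ and $\|H\|_F^2\ge2m$, then $f_H\notin Q_{n,2m}$.*

*Proof.* After an orthogonal change of variable, the last row and column of $H$ vanish. Put $D=\operatorname{diag}(1,\dots,1,0)$ and $y=x_n^2/2$. Then

$$f_H=\big((y+q_D)^2-q_H^2\big)^k(y+q_D)^{m-2k},$$

and the coefficient of $y^{m-2}$ is $F=\binom m2q_D^2-k\,q_H^2$.

Take the nonnegative form $P=x_n^{2m-4}q_H^2$. Only the terms of $f_H$ of degree exactly $2m-4$ in $x_n$ contribute to $f_H(\partial)P$, which is therefore a positive multiple of $F(\partial)q_H^2$. By (2.2),

$$2F(\partial)q_H^2=\|H\|_F^2\big(m(m-1)-k\|H\|_F^2\big)-2k\operatorname{tr}H^4.$$

This is negative, since $k\|H\|_F^2\ge2km\ge m(m-1)$ and $H\ne0$. So (1.3) fails. ∎

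*Proof of Theorem 1.2.* Put $\mu=\min\{1,\sqrt{m/n}\}$, and suppose that $\log\kappa_{i,j}\le\mu/1000$ for all $i,j$. Change variables so that $A_1=I$, and scale each $A_j$ so that its largest and smallest eigenvalues add up to $2$. Then $H_j=A_j-I$ satisfies

$$\|H_j\|=\frac{\kappa_{1,j}-1}{\kappa_{1,j}+1}\le\frac12\log\kappa_{1,j}\le\frac\mu{2000},\qquad\|H_j\|_F\le\sqrt n\,\|H_j\|\le\frac{\sqrt m}{2000}.$$

Theorem 2.4 gives $f\in Q_{n,2m}$, which proves the lower bound.

For the upper bound, let $0<h<1$. Let $H$ have the eigenvalues $h$ and $-h$, each with multiplicity $r\ge1$, and let its remaining eigenvalues be zero. The largest relative condition number among the factors of $f_H$ is $((1+h)/(1-h))^2$. We take

$$h=\min\{7/8,\ 2\sqrt{m/n}\}$$

and choose $H$ so that $f_H\notin Q_{n,2m}$.

If $h=2\sqrt{m/n}$, then $n>10$, and we take $r=\lfloor(n-1)/2\rfloor\ge n/4$. The matrix $H$ is singular and traceless, and $\|H\|_F^2=2rh^2\ge2m$. So Lemma 2.5 applies.

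Otherwise $h=7/8$, and we take $H=h(e_1e_2^T+e_2e_1^T)$. The coefficient of $x_1^{2m-2}x_2^2$ in

$$2^mf_H=(|x|^4-4h^2x_1^2x_2^2)^k\,|x|^{2m-4k}$$

is $m-\frac{49}{16}k$, which is negative since $m\le3k$. In a sum of $2m$-th powers this coefficient is nonnegative.

In either case $h\le7/8$ and $h\le2\mu$. The function $2\log\frac{1+h}{1-h}$ is convex on $[0,7/8]$ and vanishes at $0$, so

$$\log K(n,m)\le2\log\frac{1+h}{1-h}\le\frac{8\log225}7\,h\le13\mu.\qquad∎$$

*Remark.* The results have a consequence for normed spaces. Let $H$ be a real symmetric matrix that is not a multiple of $I$, with $\|H\|_F\le1/2000$, and put $N=(q_{I+H}q_{I-H})^{1/4}$. By Theorem 2.4, $N^p\in Q_{n,p}$ whenever $p$ is a positive multiple of $4$. Thus the single norm $N$ embeds isometrically in every one of $\ell_4,\ell_8,\ell_{12},\dots$. It is not Euclidean, because $N^4$ is a product of two non-proportional irreducible real polynomials and hence is not a square. Koldobsky [5] constructed non-Euclidean norms that embed in $L_p$ for all $p$ in a given compact subset of $(0,\infty)$ containing no even integer. Here the exponents are even and unbounded.

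*Example.* Let $n\ge(2m-1)^2$. Let $H$ have the eigenvalues $\pm(2m-2)^{-1/2}$, each with multiplicity $2m(m-1)$, and let its remaining eigenvalues be zero. The largest relative condition number among the factors of $f_H$ is exactly $L_m$, so $f_H$ is convex by Proposition 1.1. But $H$ is singular and traceless with $\|H\|_F^2=2m$, so by Lemma 2.5 the form $f_H$ is not a sum of $2m$-th powers.

For $m=2$, three variables are enough. The form

$$(x_1^2+x_2^2+x_3^2)(x_1^2+x_2^2+25x_3^2)$$

is convex because $25<17+12\sqrt2$. By Theorem 1.3 it is not a sum of fourth powers, because $27\,(2+\frac1{25})>49$.
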